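# Transfer Learning at Logarithmic Cost in the Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a low-degree polynomial can be under a target distribution $Q$ when it is small under a source distribution $P$. Kalavasis, Zadik and Zampetakis bounded this cost by powers of the density ratios of $P$ and $Q$ to a log-concave bridge $\mu$. We strengthen their inequality in two ways.

First, for all $P$, $Q$ and $\mu$, we replace $dQ/d\mu$ by its logarithm, and $dP/d\mu$ by a Rényi divergence of any order above $1/(d+1)$, where $d$ is the degree. Both factors and the threshold are optimal.

Second, for a Gaussian target, we show that the inverse ratio $dP/dQ$ also enters only logarithmically whenever it is monotone, quasi-convex or log-concave. If the source is a Gaussian truncated to a monotone set of mass $\varepsilon$, or to the complement of a convex set, the cost drops from $\varepsilon^{-d}$ to the optimal order $\log^d(e/\varepsilon)$. For a convex truncation, the smallest variance of the source determines the cost up to a factor $\log^{2d}(e/\varepsilon)$. None of these bounds depends on the dimension.

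## 1. Introduction

A regressor is often fitted on one distribution $P$ and used on another distribution $Q$. If the regressor and the true function are polynomials, so is the squared error. The price of the shift is then measured by the *transfer coefficient*

$$T_d(P\to Q)=\sup\left\{\frac{\mathbb E_Q|f|}{\mathbb E_P|f|}:\ f\ne0\text{ a polynomial on }\mathbb R^n,\ \deg f\le d\right\}.$$

A change of measure gives $T_d\le\|dQ/dP\|_\infty$, which says nothing once $Q$ leaves the support of $P$. The main theorem of Kalavasis, Zadik and Zampetakis [KZZ24] removes this obstacle. Write $D_\alpha(P\|\mu)=\|dP/d\mu\|_{L^\alpha(\mu)}$. They prove that, for log-concave $\mu$ and $1/\alpha+1/\beta=1$,

$$\mathbb E_Q|f|\le (Cd)^d\,2^{d\beta}\,D_\alpha(Q\|\mu)\,D_\alpha(P\|\mu)^{\beta d}\,\big(\mathbb E_P|f|^\beta\big)^{1/\beta}.\tag{1}$$

At $\alpha=\infty$ this gives

$$T_d(P\to Q)\le (Cd)^d\inf_\mu\left\|\frac{dQ}{d\mu}\right\|_\infty\left\|\frac{dP}{d\mu}\right\|_\infty^d.\tag{2}$$

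Finite ratios can still be enormous. For a Gaussian target and its restriction to the positive orthant, the right side of (2) is exponential in $n$ for every bridge (Example A.4). This suggests the following question.

> *When does transfer cost only the logarithm of a density ratio?*

### 1.1 Summary of Contributions

**Transferability through a Log-Concave Bridge.** Our first result adds no assumption to those of (1).

**Informal Theorem 1** (see Theorem 2.1). *For every log-concave $\mu$,*

$$T_d(P\to Q)\le C^d\;\mathbb E_Q\Big(d+\log_+\frac{dQ}{d\mu}\Big)^d\;e^{d\,\mathrm{KL}(P\|\mu)}.$$

*The KL divergence can be lowered to a Rényi divergence of order $\alpha$ if and only if $\alpha>1/(d+1)$.*

This implies (1), and it applies even when every divergence in (1) is infinite.

**Transferability to a Gaussian Target.** The exponential source factor is unavoidable in general, because $P$ may concentrate near the zero set of $f$. Our main result shows that, for three broad families of selection rules, this cannot happen unless a linear function detects it. Let $\gamma=\mathcal N(0,I_n)$.

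**Informal Theorem 2** (see Theorem 3.1). *Let $P$ be $\gamma$ conditioned on a set $S$, and let $L=\log(e/\gamma(S))$. If $S$ is monotone or has a convex complement, then*

$$T_d(P\to\gamma)\le C_d\,L^d.$$

*If $S$ is convex and $\sigma^2$ is the smallest eigenvalue of $\mathrm{Cov}(P)$, then*

$$c_d\,\sigma^{-d}\le T_d(P\to\gamma)\le C_d\,L^{2d}\sigma^{-d}.$$

In the same setting, the inverse-ratio bound of [KZZ24] is $C_d\,e^{dL}$. The power $L^d$ is attained by halfspaces. In the convex case we do not determine the best power of $L$, which lies between $d/2$ and $2d$.

**Techniques.** The first theorem is a short argument from the known distribution inequalities for polynomials.

The second cannot come from anti-concentration alone, which sees only the mass of $S$. We reveal a noisy copy $Y$ of a source sample $X$. Using only $Y$, we choose a direction in which some derivative of $f$ at $X$ is large. It then suffices to show that, given $Y$, the source is spread out along lines in every direction. For convex sets we derive this from the Gaussian correlation inequality and stochastic localization.

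### 1.2 Related Work

We know of no improvement of (1) since [KZZ24].

**Truncated Statistics.** The Carbery–Wright inequality [CW01] is a standard tool for comparing truncated and untruncated moments [DGTZ18, DKTZ21, LMZ24]. That comparison loses a power of the mass of the truncation set.

**Polynomials under Log-Concave Measures.** The upper tail estimates behind our logarithmic target factor go back to Bourgain [Bou91]. We use the form due to Nazarov, Sodin and Volberg [NSV03]. Glazer and Mikulincer [GM22, GM26] prove variance lower bounds for product measures, $\ell_p$ balls and certain symmetric measures. Kosov [Kos26] proves dimension-free Markov–Bernstein inequalities for product measures. Our sources need neither independence nor symmetry.

**Gaussian Tools.** Lemma 6.1 is in the spirit of local hyperconcentration [OST20]. It iterates a Poincaré inequality as in [AW15], and applies Markov's inequality in the noise parameter as in [EI20]. The convex case uses Nakamura and Tsuji's extension [NT25] of Royen's correlation inequality [Roy14], Eldan's localization [Eld13], and Letwin's third-moment bound [Let26]. Spectral test functions have been used to control large eigenvalues along localization, for instance in [Gua24]. We use one to control small eigenvalues.

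### 1.3 Overview

Sections 2 and 3 state the two theorems, and Section 4 applies the second to truncated statistics. Sections 5 and 6 give the proofs. Appendix A contains the examples showing sharpness.

## 2. Transfer Learning through a Log-Concave Bridge

### 2.1 Notation & Definitions

All distributions have Lebesgue densities, denoted by the same letters. The degree satisfies $d\ge1$. The letters $C,c$ denote positive absolute constants that may change between lines. The Rényi divergence is

$$R_\alpha(P\|\mu)=\frac1{\alpha-1}\log\int P^\alpha\mu^{1-\alpha},$$

with $R_1=\mathrm{KL}$ and $R_\infty=\log\|dP/d\mu\|_\infty$. It is nondecreasing in $\alpha$ [vEH14]. For $\alpha<1$ it is finite unless $P$ and $\mu$ are mutually singular.

### 2.2 Main Inequality

**Theorem 2.1 (Sharp Transfer through a Bridge).** *Let $\mu$ be log-concave, let $Q\ll\mu$, and let $P$ be arbitrary. For $\alpha>1/(d+1)$,*

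$$T_d(P\to Q)\le (C\kappa)^d\;\mathbb E_Q\Big(d+\log_+\frac{dQ}{d\mu}\Big)^d\;e^{dR_\alpha(P\|\mu)},$$

*where $\kappa=2$ if $\alpha\ge\frac2{d+2}$, and $\kappa=\frac{\alpha d}{\alpha(d+1)-1}$ otherwise.*

Example A.1 attains both factors simultaneously, up to $C^d$. Example A.2 shows that no constant works for $\alpha\le1/(d+1)$.

**Remark 2.2.** To recover (1), let $\alpha>1$ and $h=dQ/d\mu$. Then $e^{dR_\alpha(P\|\mu)}=D_\alpha(P\|\mu)^{\beta d}$. The inequality $x^d\le(d\beta/e)^de^{x/\beta}$ and Jensen's inequality give

$$\mathbb E_Q(d+\log_+h)^d\le(d\beta)^d\big(1+\mathbb E_Qh^{1/\beta}\big)\le2(d\beta)^dD_\alpha(Q\|\mu).$$

So (1) holds with $\beta^d$ in place of $2^{d\beta}$, and with $\mathbb E_P|f|$ in place of the $L^\beta(P)$ norm.

## 3. Transfer Learning with a Gaussian Target

### 3.1 Selection Rules

Write $P=g\gamma$ for a Borel function $g\ge0$. Such a source arises when a Gaussian sample $x$ is retained with probability proportional to $g(x)$.

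We call $g$ *monotone* if it is nondecreasing in each coordinate. We call it *quasi-convex* if its sublevel sets are convex. For a truncation, $g=\mathbf 1_S/\gamma(S)$ and $\mathrm{KL}(P\|\gamma)=\log(1/\gamma(S))$. This $g$ is monotone if $S$ is upward closed, quasi-convex if $S^c$ is convex, and log-concave if $S$ is convex.

### 3.2 Main Inequality

**Theorem 3.1 (Logarithmic Dependence on the Inverse Ratio).** *Let $P=g\gamma$ and $L=1+\mathrm{KL}(P\|\gamma)<\infty$.*

*(a) If $g$ is monotone or quasi-convex, then*

$$T_d(P\to\gamma)\le(Cd^3L)^d.$$

*(b) If $g$ is log-concave and $\sigma^2=\lambda_{\min}(\mathrm{Cov}(P))$, then*

$$\Big(\frac c{d\sigma}\Big)^d\le T_d(P\to\gamma)\le\Big(\frac{(2d)^CL^2}{\sigma}\Big)^d.$$

Part (b) is two-sided for each individual source. Its upper bound fails if we assume only that $P$ is log-concave (Example A.5). It also fails for convex truncations of general log-concave targets (Example A.6).

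The two theorems combine into an inequality in which the bridge $\nu$ need not cover the target.

**Corollary 3.2.** *Suppose $d\nu/d\gamma$ is log-concave, and define $L,\sigma$ for $\nu$ as above. For every $P$ and every $Q\ll\gamma$,*

$$T_d(P\to Q)\le\Big(\frac{(2d)^CL^2}{\sigma}\Big)^d\,\mathbb E_Q\Big(d+\log_+\frac{dQ}{d\gamma}\Big)^d\,e^{dR_{2/(d+2)}(P\|\nu)}.$$

*Proof.* We have $T_d(P\to Q)\le T_d(P\to\nu)\,T_d(\nu\to\gamma)\,T_d(\gamma\to Q)$. Apply Theorem 3.1 to the middle factor. Apply Theorem 2.1 to the other two, with bridges $\nu$ and $\gamma$. ∎

## 4. Applications to Truncated Statistics

Let $\gamma_S$ be $\gamma$ conditioned on $S$, and let $L=\log(e/\gamma(S))$. Put $\Theta=L$ if $S$ is upward closed or has a convex complement. Put $\Theta=L^2/\sigma$ if $S$ is convex.

**Corollary 4.1.** *For polynomials $f,f^\star$ of degree at most $d$,*

$$\mathbb E_\gamma(f-f^\star)^2\le C_d\,\Theta^{2d}\,\mathbb E_{\gamma_S}(f-f^\star)^2,\qquad \mathrm{Var}_\gamma f\le C_d\,\Theta^{2d}\,\mathrm{Var}_{\gamma_S}f.$$

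*Proof.* Apply Theorem 3.1 to $(f-f^\star)^2$ and to $(f-\mathbb E_{\gamma_S}f)^2$. ∎

For example, suppose a sample is observed when at least one of several linear scores exceeds its threshold. Then $S^c$ is convex. The population error of any polynomial regressor is at most $C_dL^{2d}$ times its error on the observed population, however many scores there are.

The Fisher information of a truncated Gaussian model, in natural parameters, is the covariance of its linear and quadratic statistics. The second inequality with $d=2$ therefore shows that, at the true parameter, truncation retains at least a $c\,\Theta^{-4}$ fraction of the information in every direction. The Carbery–Wright argument gives $c\,\gamma(S)^4$.

## 5. Proofs for the Log-Concave Bridge

**Proposition 5.1** ([NSV03]; see also [CW01]). *There is an absolute constant $A$ with the following property. Let $\mu$ be log-concave, and let $f$ be a nonconstant polynomial of degree at most $d$, scaled so that $\mu(|f|\ge1)=1/e$. Then for $\lambda>1$,*

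$$\mu\big(|f|>(A\lambda)^d\big)\le e^{-\lambda},\qquad\mu\big(|f|<(A\lambda)^{-d}\big)\le1/\lambda.$$

### 5.1 The Proof of Theorem 2.1

We may assume that $f$ is nonconstant, scaled as above, and $P$-integrable. By monotonicity of $R_\alpha$, we may assume $\alpha\le2/(d+2)$. Put $u=|f|^{1/d}$.

*The target.* Let $w=u/A$ and $h=dQ/d\mu$. Considering separately $h>e^{w/4}$ and $h\le e^{w/4}$ gives

$$hw^d\le h(4\log_+h)^d+w^de^{w/4}\le h(4\log_+h)^d+(4d)^de^{w/2}.$$

Proposition 5.1 gives $\mathbb E_\mu e^{w/2}\le C$. Integrating against $\mu$, we obtain

$$\mathbb E_Q|f|\le C^d\,\mathbb E_Q(d+\log_+h)^d.\tag{3}$$

*The source.* Set $\varepsilon^d=\mathbb E_P|f|$ and $\psi=\max(1,(u/\varepsilon)^d)$, so that $\mathbb E_P\psi\le2$. Set $s=d\alpha/(1-\alpha)\in(1,2]$. By Hölder's inequality,

$$e^{-(1-\alpha)R_\alpha(P\|\mu)}=\int(P\psi)^\alpha\big(\mu\,\psi^{-s/d}\big)^{1-\alpha}\le2^\alpha\big(\mathbb E_\mu\psi^{-s/d}\big)^{1-\alpha}.$$

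Proposition 5.1 implies $\mu(u<r)\le Ar$ for all $r>0$. Hence

$$\mathbb E_\mu\psi^{-s/d}=\int_0^1\mu\big(u<\varepsilon r^{-1/s}\big)\,dr\le A\varepsilon\frac s{s-1}=A\kappa\varepsilon.$$

It follows that $1\le4(A\kappa)^de^{dR_\alpha(P\|\mu)}\mathbb E_P|f|$. Multiplying by (3) finishes the proof. ∎

## 6. Proofs for the Gaussian Target

We use three classical inequalities. For a univariate polynomial $q$ of degree at most $d$ and an interval $I$, the inequalities of A. Markov and Nikolskii read

$$\max_I|q'|\le\frac{2d^2}{|I|}\max_I|q|,\qquad\max_I|q|\le\frac{(d+1)^2}{|I|}\int_I|q|.\tag{4}$$

For locally Lipschitz $h$ and $p\ge2$, Pisier's inequality [Pis86] gives

$$\|h-\mathbb E_\gamma h\|_{L^p(\gamma)}\le2\sqrt p\,\big\||\nabla h|\big\|_{L^p(\gamma)}.\tag{5}$$

For distributions $\nu,\nu'$ and an event $E$, data processing gives

$$\nu(E)\le\frac{1+\mathrm{KL}(\nu\|\nu')}{\log(1/\nu'(E))}.\tag{6}$$

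Throughout this section,

$$\eta=\frac1{2d},\qquad\rho=\sqrt{1-\eta^2},\qquad Y=\rho X+\eta Z,$$

where $Z\sim\gamma$ is independent of $X$. Let $\mathbb P$ and $\mathbb G$ be the laws of $(X,Y)$ when $X\sim P$ and $X\sim\gamma$, respectively. Given $Y=y$, the law of $X$ is $\gamma_y=\mathcal N(\rho y,\eta^2I)$ under $\mathbb G$, and $P_y\propto g\gamma_y$ under $\mathbb P$. Since $d\mathbb P/d\mathbb G=g(x)$, inequality (6) gives

$$\mathbb G(E)\le e^{-10L}\quad\Longrightarrow\quad\mathbb P(E)\le1/10.\tag{7}$$

### 6.1 Finding a Large Derivative

This step uses no structure of $g$.

**Lemma 6.1.** *For every nonzero polynomial $f$ of degree at most $d$, there are $k\in\{0,\dots,d\}$ and a Borel map $v:\mathbb R^n\to S^{n-1}$ such that, with $\mathbb P$-probability at least $9/10$,*

$$\mathbb E_\gamma|f|\le2(C\sqrt L)^k\,\big|\partial^k_{v(Y)}f(X)\big|.$$

*Proof.* All expectations and $L^p$ norms in this proof are Gaussian. Put $p=10L$ and $s=2\sqrt p$.

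For a symmetric $j$-linear form $B$, let $\|B\|$ be the supremum of $|B(v_1,\dots,v_j)|$ over unit vectors. By Banach's theorem [Ban38], the supremum is attained with $v_1=\dots=v_j$. Define

$$N_j(x)=\|\nabla^jf(x)\|,\qquad b_j=\mathbb E_\gamma N_j.$$

Then $N_0=|f|$, $N_{d+1}=0$, and $|\nabla N_j|\le N_{j+1}$ almost everywhere.

*Choosing the order.* Let $k$ maximize $(100s)^kb_k$. In particular $b_0\le(100s)^kb_k$. By (5), $\|N_j\|_p\le b_j+s\|N_{j+1}\|_p$. Iterating gives

$$s\|N_{k+1}\|_p\le\sum_{j\ge1}s^jb_{k+j}\le b_k/99.\tag{8}$$

*Choosing the direction.* For $r\in[-1,1]$, let

$$F_r(y)=\mathbb E\,\nabla^kf\big(ry+\sqrt{1-r^2}\,Z\big).$$

Odd Gaussian moments vanish, so $F_r$ is a polynomial of degree at most $d$ in $r$. Its norm $\mathbb E_\gamma\|F_r\|$ is at most $b_k$, with equality at $r=1$. Take a linear functional of norm one whose value at $F_1$ is $b_k$, and apply the first inequality of (4) on $[-1,1]$ to its value at $F_r$. With $H(y)=\|F_\rho(y)\|$ and $1-\rho\le\eta^2$, we get

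$$\mathbb E H\ge\big(1-d^2(1-\rho)\big)b_k\ge\tfrac34b_k.$$

Choose $v(y)$ measurably so that $|F_\rho(y)(v(y),\dots,v(y))|=H(y)$. When $k=0$, any $v$ will do.

*Bounding the fluctuations.* Under $\mathbb G$ we have $F_\rho(Y)=\mathbb E[\nabla^kf(X)\mid Y]$. Differentiating the definition of $F_\rho$ gives $|\nabla H(Y)|\le\mathbb E[N_{k+1}(X)\mid Y]$. By (5), Jensen's inequality and (8),

$$\|H(Y)-\mathbb EH\|_p\le b_k/99.$$

Next let $D=\partial^k_{v(Y)}f(X)-\mathbb E[\partial^k_{v(Y)}f(X)\mid Y]$. Applying (5) conditionally on $Y$ gives

$$\|D\|_p\le\eta s\|N_{k+1}\|_p\le b_k/99.$$

Since $|\partial^k_{v(Y)}f(X)|\ge\frac34b_k-|H(Y)-\mathbb EH|-|D|$, it follows that

$$\mathbb G\big(|\partial^k_{v(Y)}f(X)|<b_k/2\big)\le(8/99)^p\le e^{-10L}.$$

Now use (7) and $b_0\le(100s)^kb_k$. ∎

### 6.2 The Proof of Theorem 3.1(a)

Take $k$ and $v=v(y)$ from Lemma 6.1, and write $v=u_1-u_2$ as follows. If $g$ is monotone, let $u_1,u_2$ be the coordinatewise positive and negative parts of $v$. If $g$ is quasi-convex, let $u_1=v$ and $u_2=0$. Put $u(r)=r_1u_1+r_2u_2$ and $\delta=\eta/\sqrt L$.

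For every $(x,y)$, the inequality

$$g(x+u(r))\ge g(x)\tag{9}$$

holds on all of $[0,\delta]^2$ or on all of $[-\delta,0]^2$. This is immediate for monotone $g$. A quasi-convex function cannot take values below $g(x)$ on both sides of $x$ along a line, which gives the other case.

Under $\mathbb G$, the vector $V=(X-\rho Y)/\eta$ is standard Gaussian and independent of $Y$. Let $E$ be the event that $|\langle V,u_i\rangle|\le5\sqrt L$ for $i=1,2$. Then $\mathbb G(E^c)\le4e^{-25L/2}\le e^{-10L}$, so $\mathbb P(E)\ge9/10$. On $E$, for $r\in[-\delta,\delta]^2$,

$$\log\frac{\gamma_y(x)}{\gamma_y(x+u(r))}=\frac{\langle V,u(r)\rangle}\eta+\frac{|u(r)|^2}{2\eta^2}\le12.\tag{10}$$

Define

$$U(x,y)=\delta^{-2}\int_{[-\delta,\delta]^2}|f(x+u(r))|\,\mathbf 1\{g(x+u(r))\ge g(x)\}\,dr.$$

The density of $\mathbb P$ is $g(x)\gamma_y(x)\gamma(y)$. Wherever (9) and (10) hold, it is at most $e^{12}$ times its value at $(x+u(r),y)$. Translating $x$, with $y$ and $r$ fixed, yields

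$$\mathbb E_{\mathbb P}[U\mathbf 1_E]\le4e^{12}\,\mathbb E_P|f|.$$

Hence $U\le C\,\mathbb E_P|f|$ with $\mathbb P$-probability at least $8/10$.

Apply (4) in each variable to $q(r)=f(X+u(r))$, on a square where (9) holds. This gives

$$|\partial_v^kf(X)|=|(\partial_1-\partial_2)^kq(0)|\le(4d^2/\delta)^k(d+1)^4\,U.$$

Here $4d^2/\delta=8d^3\sqrt L$. The bound on $U$ and the conclusion of Lemma 6.1 hold together with positive probability. Therefore

$$\mathbb E_\gamma|f|\le C(d+1)^4(Cd^3L)^k\,\mathbb E_P|f|,$$

and (a) follows because $k\le d$. ∎

### 6.3 Spread along Lines

We use the following standard facts about log-concave distributions.

- A centered log-concave variable $\xi$ of variance one has density at most $1$, and $\mathbb Ee^{c|\xi|}\le2$.
- A one-dimensional log-concave density composed with its quantile function is concave [Bob96].
- Marginals of log-concave functions are log-concave (Prékopa).
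- If $d\nu/d\gamma$ is log-concave, then $\mathrm{Cov}(\nu)\preceq I$ (Brascamp–Lieb).

For a log-concave density $\nu$ and a unit vector $v$, put

$$J_v(\nu)=\int_{v^\perp}\operatorname*{ess\,sup}_{r\in\mathbb R}\nu(z+rv)\,dz.$$

This quantity is small when $\nu$ is spread out along most lines parallel to $v$.

**Lemma 6.2.** *Let $X\sim\nu$ be log-concave and let $\deg f\le d$. With probability at least $7/10$, for all $0\le k\le d$,*

$$|\partial_v^kf(X)|\le Cd^2\big(Cd^2J_v(\nu)\big)^k\,\mathbb E_\nu|f|.$$

*Proof.* Let $z$ be the projection of $X$ onto $v^\perp$. Let $\nu_z$ be the conditional density on the line through $z$, and let $M_z$ be its supremum. Then $\mathbb EM_z=J_v(\nu)$. With probability at least $8/10$, both

$$M_z\le10J_v(\nu)\quad\text{and}\quad\int|f(z+rv)|\,\nu_z(r)\,dr\le10\,\mathbb E_\nu|f|.$$

Let $I_z$ be the interval between the $1/20$ and $19/20$ quantiles of $\nu_z$. It contains $\langle X,v\rangle$ with probability $9/10$, and $|I_z|\ge9/(10M_z)$. By the concavity fact above, $\nu_z\ge M_z/20$ on $I_z$. On the preceding event, the uniform average of $|f(z+rv)|$ over $I_z$ is therefore at most $C\,\mathbb E_\nu|f|$. Apply (4). ∎

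To bound $J_v$ we need the correlation inequality in functional form.

**Proposition 6.3** ([NT25, Theorem 2.4 and Lemma 2.6], for two functions and identity covariances). *If $q_1,q_2$ are probability densities with mean zero and each $q_i/\gamma$ is log-concave, then*

$$\int\frac{q_1(x)q_2(x)}{\gamma(x)}\,dx\ge1.$$

**Lemma 6.4.** *Let $\nu=h\gamma$ with $h$ log-concave. Let $\ell=1+\mathrm{KL}(\nu\|\gamma)$ and suppose $\mathrm{Cov}(\nu)\succeq\sigma^2I$. Then $J_v(\nu)\le C\ell/\sigma$ for every unit vector $v$.*

*Proof.* We first show that $\nu$ overlaps its translate by $c\sigma v$ in mass at least $e^{-C\ell}$. Log-concavity of the overlap then gives a bound that is linear in $\ell$.

*Step 1: capping the ratio.* By (6), $\nu(h>e^{2\ell})\le1/2$. Let $q$ be the probability density proportional to $\min(h,e^{2\ell})\gamma$. Then $q/\gamma$ is log-concave, and

$$q\le2\nu,\qquad q\le M\gamma,\qquad M=2e^{2\ell}.$$

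Let $m$ and $\Sigma$ be the mean and covariance of $q$. Its one-dimensional marginals have density at most $2/\sigma$, so $\Sigma\succeq\sigma^2I/48$. Jensen's inequality gives

$$e^{|m|^2}\le\int e^{\langle m,x\rangle}q(x)\,dx\le Me^{|m|^2/2},$$

so $|m|^2\le C\ell$. Put $\Lambda(a)=\log\int e^{\langle a,x-m\rangle}q(x)\,dx$. Every exponential tilt of $q$ has covariance at most $I$. Hence $0\le\Lambda(a)\le|a|^2/2$.

*Step 2: moving the mean.* There are absolute $c_1,c_2>0$ such that every centered log-concave $\xi$ of variance one satisfies

$$\mathbb Ee^{4c_1|\xi|}\le2,\qquad\mathbb Ee^{c_1\xi}\ge1+\tfrac12c_1^2\,\mathbb E\xi_+^2\ge e^{c_2}.$$

The last step uses $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge\frac18$, which follows from the density bound.

Take $w=c_0\sigma v$, with the absolute constant $c_0$ so small that $|w|\le1$ and $|\Sigma^{-1/2}w|<c_2/c_1$. The function $\Lambda(a)-\langle a,w\rangle$ vanishes at $0$ and is positive when $|\Sigma^{1/2}a|=c_1$. It thus has a minimum in the interior of this ellipsoid. At that point $a$,

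$$\nabla\Lambda(a)=w,\qquad\Lambda(4a)\le\log2.$$

*Step 3: applying correlation.* The densities

$$q_1(x)=q(x+m),\qquad q_2(x)=q(x+m+w)\,e^{\langle a,x+w\rangle-\Lambda(a)}$$

satisfy the hypotheses of Proposition 6.3. Let $\underline q(x)$ and $\overline q(x)$ be the minimum and maximum of $q(x+m)$ and $q(x+m+w)$. With $b$ ranging over $\{m,m+w\}$,

$$\frac{\overline q(x)}{\gamma(x)}\le M\max_be^{-\langle b,x\rangle-|b|^2/2}\le Me^{1/2}\max_be^{-\langle b,x+w\rangle}.$$

Proposition 6.3, Cauchy–Schwarz and $\underline q(x)\le q(x+m+w)$ now give

$$1\le Me^{1/2}\int\underline q(x)\max_be^{\langle a-b,x+w\rangle}dx\le Me^{1/2}\Big(\int\underline q\Big)^{1/2}\Big(\sum_be^{\Lambda(2a-2b)}\Big)^{1/2}.$$

By convexity,

$$\Lambda(2a-2b)\le\tfrac12\Lambda(4a)+\tfrac12\Lambda(-4b)\le1+4|b|^2\le C\ell.$$

Therefore $\int\underline q\ge e^{-C\ell}$.

*Step 4: differentiating the overlap.* Let $\Omega(r)=\int\min(\nu(x),\nu(x+rv))\,dx$. By Prékopa's theorem, $\Omega$ is log-concave. Also $\Omega(0)=1$ and $\Omega(c_0\sigma)\ge\frac12e^{-C\ell}$. So for $0<r\le c_0\sigma$,

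$$\int\big(\nu(x+rv)-\nu(x)\big)_+dx=1-\Omega(r)\le-\log\Omega(r)\le Cr\ell/\sigma.$$

For an integrable $\phi\ge0$ on the line and any $t_0$, integrating over $(-\infty,t_0]$ shows that

$$\int\big(\phi(t+r)-\phi(t)\big)_+dt\ge\int_{t_0}^{t_0+r}\phi.$$

After division by $r$, the lower limit of the left side as $r\downarrow0$ is at least $\operatorname{ess\,sup}\phi$. Apply this on each line parallel to $v$ and use Fatou's lemma. ∎

### 6.4 The Covariance after a Noisy Observation

We will apply Lemma 6.4 to $P_Y$, so we must show that observing $Y$ does not create a much thinner direction.

**Proposition 6.5** ([Let26, Theorem 1.2 and the proof of Theorem 1.1]). *If $\Xi$ is log-concave with mean zero and identity covariance, then for every unit vector $\theta$,*

$$\big\|\mathbb E\,\langle\Xi,\theta\rangle\,\Xi\otimes\Xi\big\|_{\mathrm{HS}}^2\le8.$$

Any absolute constant would suffice here. One also follows from the Kannan–Lovász–Simonovits theorem presented in [BKL26].

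**Lemma 6.6.** *Under the assumptions of Theorem 3.1(b),*

$$\mathbb E_{\mathbb P}\big[1+\mathrm{KL}(P_Y\|\gamma_Y)\big]\le L,\qquad\mathbb E_{\mathbb P}\,\frac{\eta^2}{\lambda_{\min}(\mathrm{Cov}(P_Y))}\le\frac{(2d)^CL}{\sigma^2}.$$

*Proof.* Let $X\sim P$ and $\xi_t=tX+B_t$, where $B$ is an independent Brownian motion. Let $P^t$ be the law of $X$ given $\xi_t$, and let $A_t$ be its covariance. Then $P^t\propto g\gamma^t$, where

$$\gamma^t=\mathcal N\Big(\frac{\xi_t}{1+t},\frac I{1+t}\Big).$$

When $1+t=\eta^{-2}$, the pair $(X,\rho\xi_t/t)$ has law $\mathbb P$. For every $t$, the chain rule gives $\mathbb E\,\mathrm{KL}(P^t\|\gamma^t)\le L-1$. This proves the first claim.

*Few directions are thin.* Let $\lambda_1,\dots,\lambda_n\in(0,1]$ be the eigenvalues of $\Gamma_t=(1+t)A_t$, and let $K_t$ count those below $1/2$. Gaussians maximize entropy at fixed covariance, so

$$\mathrm{KL}(P^t\|\gamma^t)\ge\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\ge K_t/11.$$

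Thus $\mathbb EK_t\le11L$.

*A potential for the thin directions.* Set $\chi(s)=(1-2s)_+^3/s$ and $\Phi_t=\operatorname{Tr}\chi(\Gamma_t)$. The function $\chi$ is $C^2$ and nonincreasing on $(0,\infty)$, and

$$0\le\chi''(s)\le2s^{-3},\qquad\chi(s)\le1/s\le8\chi(s)+4.\tag{11}$$

Consequently, the divided difference $\chi'[a,b]=(\chi'(a)-\chi'(b))/(a-b)$, read as $\chi''(a)$ when $a=b$, lies between $0$ and $(a+b)/(a^2b^2)$. It vanishes when $a,b\ge1/2$.

The covariance equation of stochastic localization (see [KL25]) is

$$dA_t=\sum_iH_{i,t}\,dW^i_t-A_t^2\,dt.$$

Here $W$ is a Brownian motion and $(H_{i,t})_{jk}$ is the third central moment tensor of $P^t$. The drift of $\Gamma_t$ is therefore $\Gamma_t(I-\Gamma_t)/(1+t)\succeq0$. Since $\chi'\le0$, its contribution to the drift of $\Phi_t$ is nonpositive.

In an eigenbasis of $\Gamma_t$, the Hessian of $\operatorname{Tr}\chi$ in direction $H$ is $\sum_{j,k}\chi'[\lambda_j,\lambda_k]H_{jk}^2$. In that basis, write

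$$(H_{i,t})_{jk}=(1+t)^{-3/2}\sqrt{\lambda_i\lambda_j\lambda_k}\;\tau_{ijk}.$$

Proposition 6.5 gives $\sum_{i,k}\tau_{ijk}^2\le8$ for each $j$. By Itô's formula and $\lambda_i\le1$, the drift of $\Phi_t$ is at most

$$\frac1{2(1+t)}\sum_{\substack{i,j,k\\ \min(\lambda_j,\lambda_k)<1/2}}\Big(\frac1{\lambda_j}+\frac1{\lambda_k}\Big)\tau_{ijk}^2\le\frac{16}{1+t}\sum_{j:\,\lambda_j<1/2}\frac1{\lambda_j}\le\frac{128\Phi_t+64K_t}{1+t}.$$

Stop the process when $\lambda_{\min}(\Gamma_t)$ first reaches a small level $\varepsilon$. Up to that time, $\Phi_t$ and its martingale integrand are bounded. Take expectations and apply Gronwall's inequality. Since $\Gamma_t$ is continuous and positive definite, we may then let $\varepsilon\downarrow0$ by Fatou's lemma. The result is

$$\mathbb E\Phi_t+6L\le(1+t)^{128}(\Phi_0+6L).$$

Finally, $\Phi_0\le K_0/\sigma^2\le11L/\sigma^2$ and $\sigma\le1$. By (11), $1/\lambda_{\min}(\Gamma_t)\le8\Phi_t+4$. Taking $1+t=4d^2$ proves the second claim. ∎

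### 6.5 The Proof of Theorem 3.1(b)

By Lemma 6.6 and the identity $\mathbb E\,\mathbb E_{P_Y}|f|=\mathbb E_P|f|$, the following hold together with probability at least $7/10$:

$$1+\mathrm{KL}(P_Y\|\gamma_Y)\le10L,\qquad\frac{\lambda_{\min}(\mathrm{Cov}(P_Y))}{\eta^2}\ge\frac{\sigma^2}{(2d)^CL},\qquad\mathbb E_{P_Y}|f|\le10\,\mathbb E_P|f|.$$

On this event, apply Lemma 6.4 to the conditional law of $(X-\rho Y)/\eta$. Undoing the scaling gives

$$\sup_vJ_v(P_Y)\le(2d)^CL^{3/2}/\sigma.$$

Take $k$ and $v$ from Lemma 6.1. Conditionally on $Y$, apply Lemma 6.2 to $P_Y$ in the direction $v(Y)$. The failure probabilities add up to at most $3/10+1/10+3/10<1$. At an outcome where nothing fails,

$$\mathbb E_\gamma|f|\le2(C\sqrt L)^k\,|\partial^k_{v(Y)}f(X)|\le Cd^2\Big(\frac{(2d)^CL^2}\sigma\Big)^k\,\mathbb E_P|f|.$$

Since $k\le d$ and $\sigma\le1$, the upper bound follows.

For the lower bound, let $\theta$ be a direction of least variance and take $f(x)=\langle\theta,x-\mathbb E_PX\rangle^d$. The exponential moment bound gives $\mathbb E_P|f|\le(Cd\sigma)^d$. Jensen's inequality gives $\mathbb E_\gamma|f|\ge(2/\pi)^{d/2}$. ∎

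## 7. Conclusion

For polynomial transfer through a log-concave bridge, the target ratio always enters logarithmically. For a Gaussian target, so does the source ratio under monotone, quasi-convex or log-concave selection, apart from the effect of thin linear directions. Three questions remain open.

1. Can $L^2$ in Theorem 3.1(b) be replaced by $\sqrt L$? Example A.3 shows that no smaller power is possible.
2. What is the best dependence on the degree in Theorem 3.1?
3. Does Theorem 3.1 extend to targets whose potentials have Hessians between two positive multiples of the identity?

## Appendix A. Transfer Coefficient Examples

**Example A.1 (Both factors in Theorem 2.1).** Let $\mu$ be the standard exponential distribution. Let $P$ and $Q$ be $\mu$ conditioned on $[0,\delta]$ and on $[\ell,\infty)$, with $\delta\le1$. Then $\log(dQ/d\mu)=\ell$ on the support of $Q$, and $e^{R_\alpha(P\|\mu)}\le2/\delta$ for all $\alpha$. For $f=x^d$ we have $\mathbb E_Pf\le\delta^d$ and $\mathbb E_Qf\ge\max(\ell^d,d!)$. Hence

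$$T_d(P\to Q)\ge c^d(d+\ell)^de^{dR_\alpha(P\|\mu)}.$$

**Example A.2 (The critical Rényi order).** Let $Q=\mu$ be uniform on $[0,1]$. Let $P(x)\propto\min(1,(\delta/x)^{d+1})$ on this interval. The normalizing constant lies in $[\delta,2\delta]$. With $\ell=\log(1/\delta)$, integration gives

$$\mathbb E_Px^d\le\delta^d(1+\ell),\qquad e^{dR_{1/(d+1)}(P\|\mu)}=\Big(\int P^{1/(d+1)}\Big)^{-(d+1)}\le2\delta^{-d}\ell^{-(d+1)}.$$

The product tends to zero as $\delta\downarrow0$, while $\mathbb E_Qx^d=1/(d+1)$. So Theorem 2.1 fails at order $1/(d+1)$, and by monotonicity at all smaller orders.

**Example A.3 (Halfspaces and slabs).** Let $a\ge1$ and $f=(x_1-a)^d$, so that $\mathbb E_\gamma|f|\ge a^d$.

The set $S=\{x_1\ge a\}$ is upward closed, has a convex complement, and has $L\asymp a^2$. Under $\gamma_S$, the overshoot $x_1-a$ is dominated by an exponential variable of rate $a$. Thus $T_d\ge a^{2d}/d!\ge(cL/d)^d$.

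For $S=\{a\le x_1\le a+\varepsilon\}$ with $e^{-a^2}\le\varepsilon\le1/a$, we have $L\asymp a^2$ and $\sigma\asymp\varepsilon$. Thus $T_d\ge(a/\varepsilon)^d\ge(c\sqrt L/\sigma)^d$.

**Example A.4 (No bridge makes (2) competitive).** Let $P$ be $\gamma$ conditioned on $\mathbb R_+^n$. Suppose $\mu$ is log-concave with $\gamma\le A\mu$ and $P\le B\mu$. For any $z$, take $y=z_+$ and $x=2z-y$. Then

$$\mu(z)\ge\sqrt{\mu(x)\mu(y)}\ge\sqrt{\gamma(x)P(y)/(AB)}.$$

The numerator factors over coordinates, and each factor has integral $1/\sqrt2+1/2$ in $z_i$. Hence $AB\ge(1/\sqrt2+1/2)^{2n}\ge1.45^n$. The right side of (2) is therefore exponential in $n$, while Theorem 3.1(a) gives $(Cd^3n)^d$.

**Example A.5 (Log-concavity of the source is not enough).** This is the Euclidean ball example of [GM22]. Let $P$ be uniform on the ball of radius $\sqrt n$. Then $\sigma^2=n/(n+2)$, and Stirling's formula gives $\|dP/d\gamma\|_\infty\le C\sqrt n$. For $f=n-|x|^2$ we have $\mathbb E_P|f|\le2$ and $\mathbb E_\gamma|f|\ge c\sqrt n$. So $T_2(P\to\gamma)\ge c\sqrt n$, although $L=O(\log n)$.

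**Example A.6 (Log-concavity of the target is not enough).** Let $m\ge2$, with $x,y\in\mathbb R^m$ and $u\in[-1,1]$. Let $Q$ be uniform on $\{|x|^2+|y|^2\le2m\}\times[-1,1]$. Let $P$ be $Q$ conditioned on the convex set

$$S=\{|x|^2\le m+\sqrt m\,u,\ \ |y|^2\le m-\sqrt m\,u\}.$$

At height $u$, the relative volume of $S$ is

$$\frac{\Gamma(m+1)}{2^m\,\Gamma(m/2+1)^2}\,(1-u^2/m)^{m/2}\asymp m^{-1/2}.$$

So $Q(S)\asymp m^{-1/2}$, and the density of $u$ under $P$ is comparable to the uniform density. Both measures are centered, with diagonal covariances between $cI$ and $I$.

The polynomial $f=m+\sqrt m\,u-|x|^2$ is nonnegative on $S$, and $\mathbb E_Pf=2m/(m+2)$. Under $Q$, the variable $u$ is symmetric and independent of $x$, so $\mathbb E_Q|f|\ge\sqrt m/2$. Hence $T_2(P\to Q)\ge c/Q(S)$, and no polylogarithmic bound is possible.
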